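# What the Curvature of Quantile Curves Identifies in Non-separable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-separable model with a continuous treatment, the slope of a quantile of the potential outcome equals the mean marginal effect at that quantile. We ask what the curvature identifies. If individual responses are concave near the treatment level of interest, the curvature confines the variance of the marginal effect at each quantile to an explicit interval. Its width is at most the absolute curvature of the mean response divided by the outcome density. We determine, up to closure, the identified set for the joint law of rank and marginal effect. This gives sharp bounds on the share of individuals harmed, and the testable implications of diminishing returns. Under common support, control variables cannot improve the upper variance bound. Sign restrictions on third or higher derivatives give no such bound. When concavity holds over the whole treatment range, the bound is attained in the log-linear model at all ranks below the mode. A mean response within $\epsilon$ of a line then determines the law of the entire response curve to the sharp order $1/\log(1/\epsilon)$. Weighted versions of the upper bound are $\sqrt n$-estimable.

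**Keywords:** Concave treatment response, Continuous treatment, Non-separable models, Partial identification, Quantile derivative

**JEL codes:** C14, C21

## 1 Introduction

Non-separable models let the effect of a continuous treatment vary freely across individuals, but their identification results mostly concern averages. Hoderlein and Mammen (2007) and Sasaki (2015) show that the derivative of a conditional quantile is an average of marginal effects. Su, Ura and Zhang (2019), hereafter SUZ, prove this for the unconditional quantile $q(t,\tau)$ of the potential outcome $Y(t)$, which they estimate with high-dimensional controls. A given quantile derivative remains compatible with an arbitrarily large variance of marginal effects. This raises the question of what a second differentiation reveals.

This paper answers the question under diminishing returns, that is, when each individual's response is concave. Let $f(\tau)$ be the density of $Y(t)$ at $q(t,\tau)$, and let $B(\tau)=-\partial_t^2\int_0^\tau q(t,u)\,du$. We show that

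$$
\frac{B(\tau)-\inf_{u\ge\tau}B(u)}{f(\tau)}\;\le\;\operatorname{Var}\big(\partial_tY(t)\mid Y(t)=q(t,\tau)\big)\;\le\;\frac{B(\tau)}{f(\tau)}. \tag{1.1}
$$

The bounds use a single cross-section and allow unobservables of any dimension.

Our main result is the converse. Take any joint law of rank and marginal effect that satisfies the first-order identity and the second-order restriction behind (1.1). It is a limit of laws generated by models that reproduce the data exactly and are concave near $t$. We construct these models by placing individuals on a sphere, reading rank as height, and moving them by area-preserving flows.

The paper adds to two lines of research. The first bounds the distribution of treatment effects from the marginal laws of the potential outcomes (Fan and Park, 2010; Kallus, 2022). For a continuous outcome, those bounds on the share harmed tend to $[0,1]$ as the two treatment levels approach each other. Balakrishnan, Kennedy and Wasserman (2023) study the rank-preserving coupling for a continuous treatment. The second line uses concavity. Manski (1997) and D'Haultfœuille, Hoderlein and Sasaki (2023) use it to extrapolate across treatment levels. Kim (2014) obtains sharp distributional bounds under concavity, with panel data that record each individual's untreated outcome as well as a treated one.

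The closest antecedent of (1.1) is in portfolio theory. For responses that are linear in $t$, the upper bound is an equality, namely the Hessian formula for expected shortfall (Bertsimas, Lauprete and Samarov, 2004; see also Gourieroux, Laurent and Scaillet, 2000). The inequality $B\ge0$ follows from Rockafellar and Uryasev (2000). For smooth nonlinear responses, the underlying identity is the momentum equation of kinetic theory (Binney and Tremaine, 2008), just as the first-order identity is the continuity equation (Kasy, 2022). We do not claim this identity as new.

We go beyond these works in three respects. First, we show that the two identities exhaust the local identifying content of concavity. Second, we show that controls do not improve the upper bound, and that higher-order sign restrictions give no analogous bound. Third, we find the rate at which point identification in the linear random coefficients model (Beran and Millar, 1994) deteriorates when linearity is weakened to concavity. To our knowledge these results are new.

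Section 2 sets up the model and derives the restrictions, and Section 3 shows that they are complete. Section 4 treats concavity on a fixed interval, Section 5 treats inference, and Section 6 closes. All proofs are in the Appendix.

Dots denote derivatives in $t$. For functions of $(t,\tau)$, primes denote derivatives in $\tau$. "Smooth" means $C^\infty$, and $x_\pm=\max(\pm x,0)$. The constant $C$ may change from line to line.

## 2 Model and Parameters of Interest

The outcome is $Y=\Gamma(T,X,A)$. The treatment $T$ takes values in an open interval $\mathcal T$, the vector $X$ collects the controls, and $A$ is unobserved. The potential outcome $Y(t)=\Gamma(t,X,A)$ is continuous in $t$ and has mean $\mu(t)$.

**Assumption 1.** Given $X$, the treatment $T$ is independent of $A$ and has a positive density $\pi_t(X)$ on $\mathcal T$.

We maintain Assumption 1 throughout. It identifies the law of $Y(t)$ given $X$ for each $t$. Conversely, any process with these conditional laws, drawn independently of $T$ given $X$, reproduces the law of $(Y,T,X)$.

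We suppress $X$ except in Sections 3.2 and 5. The bounds are valid both unconditionally and conditionally on $X$. Outside Section 3.2, sharpness refers to a population without controls, or to one value of $X$. A *model for $q$* is a process whose quantile function is $q(t,\cdot)$ for every $t\in\mathcal T$. We normalize the treatment level of interest to $0$. A model is *locally concave* if almost all of its paths are concave on a common neighborhood of $0$.

Let $U$ be the rank of $Y(0)$, and define

$$
L(t,\tau)=\int_0^\tau q(t,u)\,du,\qquad B(\tau)=-\ddot L(0,\tau),\qquad f(\tau)=\frac1{q'(0,\tau)},\qquad D=\dot Y(0)-\dot q(0,U).
$$

The parameter of interest is the law of $(U,D)$.

**Assumption 2.** $\mathbb EY(t)^2<\infty$ for all $t$. On an open set containing $\{0\}\times(0,1)$, the function $L$ is $C^2$ and $L''>0$.

**Theorem 2.1.** *Suppose Assumption 2 holds and the model is locally concave. Then $\dot Y(0)$ exists almost surely and is square integrable. There is a nondecreasing function $G\ge0$ such that, for almost every $\tau$,*

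$$
\mathbb E[D\mid U=\tau]=0,\qquad f(\tau)\,\mathbb E[D^2\mid U=\tau]=B(\tau)-G(\tau). \tag{2.1}
$$

*In particular, $B\ge0$, and (1.1) holds at $t=0$ for almost every $\tau$.*

We make three remarks. First, Assumption 2 concerns identified objects only, and $\Gamma$ may have kinks. When the responses are smooth with dominated derivatives, $G(\tau)=-\mathbb E[\ddot Y(0)1\{U\le\tau\}]$.

Second, if $\mu=\int_0^1q\,d\tau$ can be differentiated twice under the integral, then $B(1)=-\ddot\mu(0)$. The interval (1.1) then has width at most $|\ddot\mu(0)|/f(\tau)$. For example, let

$$
q(t,\tau)=\sqrt{1+t^2}\,(2\tau-1)-\epsilon t^2,\qquad 0<\epsilon\le 1/4 .
$$

Every quantile derivative vanishes at $t=0$. Yet the variance of the marginal effect at the median must lie in $[\tfrac12-2\epsilon,\tfrac12+2\epsilon]$.

Third, concavity can be weakened to $\ddot Y\le M$. Applying our results to $Y(t)-Mt^2/2$ replaces $B(\tau)$ by $B(\tau)+M\tau$.

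## 3 The Identified Set

### 3.1 Sharp Bounds and Testable Implications

**Assumption 3.**

1. $q$ is smooth on $\mathcal T\times(0,1)$, $\ddot q(0,\cdot)$ is integrable, and $B(\tau)=-\int_0^\tau\ddot q(0,u)\,du$.
2. $B>0$ on $(0,1]$.
3. For some $\tau_0\in(0,1/2)$ and some neighborhood $\mathcal T_0$ of $0$, we have $\ddot q<0$ on $\mathcal T_0\times(0,\tau_0]$.
4. Either (a) $\ddot q<0$ on $\mathcal T_0\times[1-\tau_0,1)$, or (b) $q$ extends smoothly to $\mathcal T\times(0,1]$ with $q'>0$.

Assumptions 3.2 and 3.3 are strict forms of the necessary condition $B\ge0$. Case (a) covers location models with a smooth positive error density and a smooth mean satisfying $\ddot\mu(0)<0$. Case (b) allows the upper quantile curves to be convex, as in the example above.

**Theorem 3.1.** *Suppose Assumptions 2 and 3 hold. Let $(U,D)$ be any pair, with $U$ uniform, that satisfies (2.1) for some nondecreasing $G\ge0$. On a probability space carrying a copy of $(U,D)$, there are locally concave models $Y_m$ for $q$, with smooth paths and $Y_m(0)=q(0,U)$, such that $D_m=\dot Y_m(0)-\dot q(0,U)$ satisfies*

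$$
\mathbb E\big[f(U)(D_m-D)^2\big]\to0 . \tag{3.1}
$$

*Moreover, $f(\tau)\mathbb E[D_m^2\mid U=\tau]\to B(\tau)-G(\tau)$ at every continuity point of $G$.*

Condition (2.1) is preserved under the convergence (3.1). Theorems 2.1 and 3.1 therefore say that (2.1) describes exactly the closure of the identified set. Two scalar unobservables suffice in the construction.

Write $\bar\sigma^2=B/f$ and $\dot q=\dot q(0,\tau)$.

**Corollary 3.1.**

1. *Under Assumptions 2 and 3, each bound in (1.1) is approached by locally concave models, at all $\tau$ simultaneously.*
2. *Under Assumptions 2 and 3, the sharp bounds on the share harmed by a marginal increase in treatment are*
$$
\int_0^1\frac{(\dot q_-)^2}{(\dot q_-)^2+\bar\sigma^2}\,d\tau\;\le\;\mathbb P(\dot Y(0)<0)\;\le\;\int_0^1\frac{\bar\sigma^2}{(\dot q_+)^2+\bar\sigma^2}\,d\tau .
$$
3. *Let $q$ be smooth on $\mathcal T\times[0,1]$ with $q'>0$. Let $\ell=L/\tau$ be the lower tail mean, with $\ell(t,0)=q(t,0)$. For a locally concave model to exist, it is necessary that $\ddot\ell(0,\cdot)\le0$ on $[0,1]$, and sufficient that $\ddot\ell(0,\cdot)<0$ on $[0,1]$.*

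By part 3, a test of diminishing returns should examine lower tail means. Concavity of the mean is too weak a requirement, and concavity of each quantile curve is too strong. Indeed, 99% of the quantile curves can be strictly convex while every individual response is strictly concave.

### 3.2 The Role of the Control Variables

Bounds on the distribution of treatment effects usually tighten when they are computed conditionally on $X$ and then averaged. The upper bound in (1.1) does not.

**Assumption 4.** $\mathbb EY(t)^2<\infty$ for all $t$, and $X$ takes values in a compact metric space $\mathcal X$.

1. The conditional quantile functions $q(\cdot\mid x)$ satisfy Assumptions 2 and 3, with the same $\tau_0$, the same $\mathcal T_0$, and the same case (a) or (b).
2. They and all their $(t,\tau)$-derivatives are jointly continuous in $(t,\tau,x)$, up to $\tau=1$ in case (b). On $\mathcal T_0\times\mathcal X$, one integrable function of $\tau$ dominates $|q|$, $|\dot q|$ and $|\ddot q|$.
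3. The support of $Y(0)$ given $X=x$ does not depend on $x$.

**Theorem 3.2.** *Suppose Assumption 4 holds, and compute $U$, $B$ and $f$ from the unconditional quantiles. There are locally concave models $Y_m$ that reproduce the law of $(Y,T,X)$ and satisfy $\operatorname{Var}(\dot Y_m(0)\mid U=\tau)\to B(\tau)/f(\tau)$ for every $\tau\in(0,1)$.*

For this bound the controls serve only to remove confounding, whatever their dimension. The unconditional curves estimated by SUZ carry all the relevant information.

### 3.3 Higher-order Shape Restrictions

**Theorem 3.3.** *Let $q$ be smooth on $\mathcal T\times[0,1]$ with $q'>0$, and let $k\ge3$. For every $M>0$ there is a model for $q$, jointly smooth in $t$ and an unobservable on the unit sphere, such that*

$$
\partial_t^kY(0)=\mu^{(k)}(0)\ \text{ for every individual},\qquad \operatorname{Var}(\dot Y(0)\mid U=\tau)=\frac{M^2\tau(1-\tau)}{2f(\tau)^2}.
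$$

If $\mu^{(k)}(0)\ne0$, compactness gives a neighborhood of $0$ on which every individual's $k$-th derivative has that sign. Thus a strict local sign restriction of order three or more can be rejected only through the mean. It also places no upper bound on heterogeneity.

## 4 Concavity on a Fixed Interval

The neighborhood in Theorem 3.1 depends on the model. Concavity on a prescribed interval leaves our bounds valid, but it can say more. Consider

$$
q(t,\tau)=(1+t^2)(2\tau-1)-\epsilon t^2,\qquad 0<\epsilon<1/144 .
$$

Here $\ddot\ell=-2(1-\tau)-2\epsilon<0$, so a concave model exists near every treatment level.

However, no model is concave on $[-1,1]$. In such a model, $Y(t)$ would exceed its chord by $\epsilon(1-t^2)$ on average. As $|Y|\le3$, the function $\mathbb EY(t)^2$ would be within $6\epsilon$ of a quadratic. But it is a quartic with leading coefficient at least $1/3$, so by Chebyshev's theorem its distance from the quadratics is at least $1/24$.

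We give two results for this setting. The first concerns data generated by a log-linear regression, the usual specification for the intergenerational elasticity.

**Theorem 4.1.** *Let $\mathcal T=(0,\infty)$, and let $\log Y(t)$ have the law of $\gamma\log t+\varepsilon$, where $0<\gamma<1$ and $\mathbb Ee^{2\varepsilon}<\infty$. Suppose $\varepsilon$ has quantiles $z_\tau$ and a continuous positive density $p$ that is nondecreasing on $(-\infty,z^*]$. Then one model, whose responses are increasing and concave on all of $(0,\infty)$, attains the upper bound in (1.1) for every $t$ and almost every $\tau$ with $z_\tau<z^*$. In terms of individual elasticities,*

$$
\operatorname{Var}\Big(\frac{t\dot Y(t)}{Y(t)}\,\Big|\,Y(t)=q(t,\tau)\Big)=\frac{\gamma(1-\gamma)}{p(z_\tau)}\,\mathbb E\big[e^{\varepsilon-z_\tau}1\{\varepsilon\le z_\tau\}\big]. \tag{4.1}
$$

Some restriction on the rank is needed. A positive concave function on $(0,\infty)$ has elasticity in $[0,1]$, whereas for normal errors the right side of (4.1) diverges as $\tau\to1$.

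The second result concerns the law of the entire response curve. Let $\mathcal M_\epsilon$ be the set of laws of continuous concave processes $Y:[-1,1]\to[-1,1]$ with

$$
\mu(0)-\tfrac12\{\mu(-1)+\mu(1)\}\le\epsilon .
$$

Let $W_1$ be the Wasserstein distance, with the sup norm as the cost between paths. Let $\omega(\epsilon)$ be the supremum of $W_1$ over pairs in $\mathcal M_\epsilon$ that have the same marginal law at every $t$.

**Theorem 4.2.** *As $\epsilon\to0$, $\omega(\epsilon)\asymp1/\log(1/\epsilon)$. The same order holds if $W_1$ is taken between the laws of $\dot Y(0+)$.*

A linear mean thus identifies the law of the whole response, and a nearly linear mean does so with logarithmic accuracy. Logarithmic rates also arise in estimating linear random coefficients models with bounded regressors (Gaillac and Gautier, 2022). Here the logarithm measures a failure of identification, and it persists in an infinite sample.

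## 5 Inference

The bound (1.1) involves a second derivative, which weighting in $t$ and integrating by parts removes. Fix a $C^2$ weight $w\ge0$ with compact support in $\mathcal T$, a continuous weight $\psi\ge0$ with compact support, and a constant $c$. Let

$$
\varphi(z)=\int\psi(y)(y-z)_+\,dy, \tag{5.1}
$$

so that $\varphi''=\psi$. Put $(w_0,w_1,w_2)=(\ddot w,\,2c\dot w,\,c^2w)$, $\mu_j(t)=\mathbb E\varphi^{(j)}(Y(t))$, and

$$
\vartheta=\sum_{j=0}^2\int w_j(t)\mu_j(t)\,dt .
$$

Each $\mu_j$ is the mean response of a transformed outcome. Let $\hat\vartheta$ replace $\mu_j$ by an estimator $\hat\mu_j$, and write $\nu_{j,t}(x)=\mathbb E[\varphi^{(j)}(Y)\mid T=t,X=x]$.

**Assumption 5.** The sample is i.i.d., $\mathbb EY^2<\infty$, and $\mathbb E|Y(t)|<\infty$ for all $t$. For $t$ in the support of $w$, the functions $\nu_{j,t}(x)$ and $1/\pi_t(x)$ are bounded and continuous in $t$. For a probability density $K$ and a bandwidth $h\to0$, uniformly over such $t$,

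$$
\hat\mu_j(t)-\mu_j(t)=(\mathbb P_n-\mathbb P)\Big[\frac{\varphi^{(j)}(Y)-\nu_{j,t}(X)}{h\,\pi_t(X)}K\Big(\frac{T-t}h\Big)+\nu_{j,t}(X)\Big]+o_p(n^{-1/2}).
$$

Here $\mathbb P_n$ is the empirical measure. The expansion is the conclusion of Theorem 3.3 of SUZ for their Lasso-based estimator, when their Assumptions 1–4 and 5.2 hold for each transformed outcome.

**Theorem 5.1.** *Suppose Assumption 5 holds. Then $\sqrt n(\hat\vartheta-\vartheta)\rightsquigarrow N(0,\operatorname{Var}\iota)$, where*

$$
\iota=\sum_{j=0}^2\Big[w_j(T)\frac{\varphi^{(j)}(Y)-\nu_{j,T}(X)}{\pi_T(X)}+\int w_j(t)\nu_{j,t}(X)\,dt\Big].
$$

*If the responses are concave on $\mathcal T$, then*

$$
\int w(t)\,\mathbb E\big[\psi(Y(t))(\dot Y(t)-c)^2\big]\,dt\le\vartheta .
$$

For $c>0$, the ratio $\vartheta/c^2$ bounds the weighted share harmed, because $1\{\dot Y\le0\}\le(\dot Y-c)^2/c^2$. A significantly negative $\hat\vartheta$ rejects concavity.

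## 6 Conclusion

Under diminishing returns, the slopes of the quantile curves give the conditional mean of the marginal effect, and their curvatures restrict its conditional variance. Under local concavity and Assumption 3, these restrictions describe the closure of the identified set. Two cases remain open. One is sharpness for unbounded outcomes whose top quantile curves are convex. The other is an explicit identified set for general data when concavity is imposed on a fixed interval.

# Appendix

## A Proofs of the Main Results

**Proof of Theorem 2.1.** Let $\alpha(t,y)=\mathbb P(Y(t)\le y)$, and let $J$ be the open interval $q(0,(0,1))$. By the inverse function theorem, $\alpha$ is $C^1$ near $\{0\}\times J$. There

$$
\Phi(t,y):=\mathbb E(y-Y(t))_+=\alpha y-L(t,\alpha),\qquad \Phi_y=\alpha,\qquad\Phi_t=-\dot L(t,\alpha).
$$

Hence $\Phi$ is $C^2$, and at $(0,q(0,\tau))$,

$$
\Phi_{yy}=f,\qquad \Phi_{ty}=-f\dot q,\qquad\Phi_{tt}=B+f\dot q^2. \tag{A.1}
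$$

Let the paths be concave on $[-\delta,\delta]$. For $0<|h|\le\delta$, the quotient $(Y(h)-Y(0))/h$ lies between its values at $h=\pm\delta$. These quotients are therefore dominated in $L^2$, and they converge to one-sided derivatives $V_+\le V_-$. For $h>0$, put

$$
S_h=\frac{2Y(0)-Y(h)-Y(-h)}{h^2}\ge0,\qquad G_h(y)=\mathbb E[S_h1\{Y(0)\le y\}].
$$

Take $\psi\in C_c(J)$, and define $\varphi$ by (5.1). Then $\mathbb E\varphi(Y(t))=\int\psi(y)\Phi(t,y)\,dy$ and $\varphi'(z)=-\int_z^\infty\psi$. Expand $\varphi(Y(\pm h))$ to second order around $Y(0)$ and add the two expansions. Dominated convergence gives

$$
\int\psi\, G_h\to\int\psi\,\Phi_{tt}(0,\cdot)-\tfrac12\mathbb E\big[\psi(Y(0))(V_+^2+V_-^2)\big]. \tag{A.2}
$$

The limit is finite, so $h\int\psi G_h\to0$. Since $hS_h\to V_--V_+$ in $L^1$, we get $\int\psi(y)\mathbb E[(V_--V_+)1\{Y(0)\le y\}]\,dy=0$ for all such $\psi$. Thus $V_-=V_+=\dot Y(0)$ almost surely.

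A first-order expansion now gives $\int\psi\,\Phi_t(0,\cdot)=\mathbb E[\varphi'(Y(0))\dot Y(0)]$. Equivalently, $\dot L(0,\tau)=\mathbb E[\dot Y(0)1\{U\le\tau\}]$, and so $\mathbb E[D\mid U]=0$.

By (A.1) and (A.2), $G_h$ converges as a distribution on $J$ to the locally integrable function whose value at $q(0,\tau)$ is $B(\tau)-f(\tau)\mathbb E[D^2\mid U=\tau]$. Each $G_h$ is nonnegative and nondecreasing, so the limit has a version with both properties. This proves (2.1).

Finally, $G(\tau)\le G(u)\le B(u)$ for almost every $u>\tau$. By continuity of $B$,

$$
0\le G(\tau)\le\inf_{u\ge\tau}B(u), \tag{A.3}
$$

which gives (1.1). ∎

For the constructions, let $a=(a_1,a_2,a_3)$ be uniform on the unit sphere $\mathbb S$. The height $u=(1+a_3)/2$ and the longitude $\theta$ are independent and uniform, and $a_1=2\sqrt{u(1-u)}\cos\theta$. For a function $g$ on $\mathbb S$, let $\bar g=\mathbb E[g\mid u]$ be its average over rotations about the vertical axis. If $g$ is smooth, so is $\bar g$. We use three lemmas, proved in Appendix B.

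**Lemma A.1.** *If $w$ is smooth on $\mathbb S$ and $\bar w=0$, there is a smooth area-preserving flow $\Psi^w_t$ with $\partial_t(u\circ\Psi^w_t)=w\circ\Psi^w_t$. It fixes every point of any open polar cap on which $w$ vanishes.*

**Lemma A.2.** *Suppose Assumption 3 holds, $G$ is nondecreasing, and $0\le G\le B$. There are functions $0\le P_m\le B$ that converge to $B-G$ at the continuity points of $G$ and have the following properties.*

1. *$\sqrt{P_m}$ is smooth on $(0,1)$ and vanishes near $0$, and $P_m'<B'$ on $(0,1)$.*
2. *In case (a), $P_m$ vanishes near $1$. In case (b), $P_m/(1-\tau)$ is smooth up to $\tau=1$ and positive there, and $P_m'(1)<B'(1)$.*

**Lemma A.3.** *Let $\xi(u,\theta)$ be measurable, with $\bar\xi=0$ and $\overline{\xi^2}=1$. It is the $L^2$ limit of functions $\xi_m$ that have the same two properties, are smooth in $(u,\theta)$, and equal $\sqrt2\cos\theta$ for $u$ near $0$ and $1$.*

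**Proof of Theorem 3.1.** *Step 1: the first derivative.* Realize $U$ as $u$, and $D$ as the $\theta/2\pi$ quantile of its conditional law given $U=u$. Put $P=B-G$. Then $D=\sqrt{P/f}\,\xi$ with $\bar\xi=0$ and $\overline{\xi^2}=1$, where we take $\xi=\sqrt2\cos\theta$ when $P=0$. The argument for (A.3) gives $G\le B$. Take $P_m$ and $\xi_m$ from Lemmas A.2 and A.3, and set

$$
w=\sqrt{f(u)P_m(u)}\;\xi_m .
$$

This function vanishes on a southern cap, and in case (a) also on a northern cap. In case (b), near the north pole it equals $a_1\{fP_m/(2u(1-u))\}^{1/2}$. Hence $w$ is smooth on $\mathbb S$, with $\bar w=0$ and $q'\,\overline{w^2}=P_m$. Here and below, derivatives of $q$ are evaluated at $(0,u)$.

*Step 2: the second derivative.* Define the smooth functions

$$
r=\partial_t^2(u\circ\Psi^w_t)\big|_{t=0},\qquad g=r+f\,(2\dot q'w+q''w^2),\qquad v=\bar g-g .
$$

They vanish on the same caps as $w$, and $\bar v=0$. Put

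$$
U_m(t)=u\circ\Psi^w_t\circ\Psi^v_{t^2/2}(a),\qquad Y_m(t)=q(t,U_m(t)).
$$

The flows preserve area, so $U_m(t)$ is uniform for every $t$, and $Y_m$ is a model for $q$. Since $\dot U_m(0)=w$ and $\ddot U_m(0)=r+v$, the chain rule gives

$$
D_m=q'w=\sqrt{P_m/f}\;\xi_m,\qquad \ddot Y_m(0)=\ddot q+q'(g+v)=\ddot q+q'\bar r+q''\,\overline{w^2}.
$$

To compute $\bar r$, take $\phi$ with $\phi'\in C_c^\infty(0,1)$. The expectation $\mathbb E\phi(u\circ\Psi^w_t)$ does not depend on $t$, so $\mathbb E[\phi'(u)r+\phi''(u)w^2]=0$. Hence $\bar r=(\overline{w^2})'$, and

$$
\ddot Y_m(0)=\ddot q+\big(q'\,\overline{w^2}\big)'=P_m'(u)-B'(u)<0. \tag{A.4}
$$

In case (b), the identity extends to the north pole by continuity, and the inequality holds there by Lemma A.2.

*Step 3: a common neighborhood.* Shrink the caps so that they lie in $\{u<\tau_0\}$ and $\{u>1-\tau_0\}$. On the caps, $Y_m(t)=q(t,u)$, which is strictly concave on $\mathcal T_0$. Their complement $\mathbb S_0$ is compact and invariant under both flows, so $\ddot Y_m$ is continuous on $\mathcal T\times\mathbb S_0$. By (A.4), it is negative on $\mathbb S_0$ for all $t$ in a neighborhood of $0$. Thus $Y_m$ is locally concave.

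*Step 4: convergence.* We have $f\,\mathbb E[D_m^2\mid U]=P_m$ and

$$
\mathbb E[f(D_m-D)^2]\le2\,(\max B)\,\mathbb E(\xi_m-\xi)^2+2\int_0^1\big(\sqrt{P_m}-\sqrt P\big)^2\to0 .\qquad∎
$$

**Proof of Corollary 3.1.** For part 1, apply Theorem 3.1 with $G=0$ and with $G(\tau)=\min_{u\ge\tau}B(u)$. Both functions are continuous and nondecreasing, and they lie between $0$ and $B$.

The inequalities in part 2 follow from (2.1) and Cantelli's inequality, applied given $U$. For sharpness, let $d=\dot q_++\eta$ with $\eta>0$. Given $U$, let $D=-d$ with probability $\bar\sigma^2/(\bar\sigma^2+d^2)$, and $D=\bar\sigma^2/d$ otherwise. This law satisfies (2.1) with $G=0$. Since $\dot q-d<0$ and $D_m\to D$ in probability,

$$
\liminf_m\mathbb P(\dot Y_m(0)<0)\ge\int_0^1\frac{\bar\sigma^2}{\bar\sigma^2+d^2}\,d\tau .
$$

Let $\eta\to0$. The same argument for $\mathbb P(\dot Y(0)>0)$ shows that the lower bound is sharp.

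In part 3, $B=-\tau\ddot\ell(0,\tau)$, so necessity follows from Theorem 2.1 and continuity. The strict condition gives $B>0$ on $(0,1]$ and $\ddot q(0,0)<0$. Assumption 3 then holds in case (b), and Theorem 3.1 applies. ∎

**Proof of Theorem 3.2.** For each $x$, run the preceding construction with $G=0$ and $\xi_m=\sqrt2\cos\theta$, taking $a$ independent of $(T,X)$. The resulting model reproduces the law of $(Y,T,X)$.

The function $B(\tau\mid x)$ is continuous on $[0,1]\times\mathcal X$. By compactness, the quantities $\delta,\kappa,\chi$ in the proof of Lemma A.2 can be chosen independently of $x$, and so can the caps. The vector fields and all their derivatives are then continuous in $x$. Thus $\ddot Y_m$ is continuous on $\mathcal T\times\mathbb S_0\times\mathcal X$, and Step 3 gives one neighborhood of concavity for all $x$.

Fix $y$ in the interior of the common support. By compactness, the conditional ranks $\alpha(t,\tilde y\mid x)$ stay in a compact subset of $(0,1)$ for $(t,\tilde y)$ near $(0,y)$. We may therefore differentiate $\Phi=\mathbb E\Phi(\cdot\mid X)$ twice under the expectation. Since $\Phi_{yy}>0$, its Legendre transform $L$ is $C^2$, and (A.1) holds unconditionally as well.

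Let $y=q(0,\tau)$. Bayes' formula and (A.1) give

$$
f(\tau)\,\mathbb E[\dot Y_m(0)\mid U=\tau]=-\mathbb E\Phi_{ty}(0,y\mid X)=f\dot q .
$$

Because $P_m(\cdot\mid x)\to B(\cdot\mid x)$ boundedly, they also give

$$
f(\tau)\,\mathbb E[\dot Y_m(0)^2\mid U=\tau]\to\mathbb E\Phi_{tt}(0,y\mid X)=\Phi_{tt}(0,y)=B+f\dot q^2 .
$$

The conditional variance therefore tends to $B/f$. ∎

**Proof of Theorem 3.3.** Let $Y(t,a)$ be a smooth model for $q$ with $Y(0,a)=q(0,u)$. If $g$ is smooth and $\bar g=0$, Lemma A.1 gives another such model,

$$
Y\big(t,\Psi^{fg}_{t^j}(a)\big)=Y(t,a)+t^jg(a)+O(t^{j+1}). \tag{A.5}
$$

Start from the rotation model

$$
Y^0(t)=q\Big(t,\frac{1+a_3\cos Mt+a_1\sin Mt}2\Big).
$$

It has $D=Ma_1/(2f)$, and hence the stated variance. The function $P=f\,\overline{D^2}$ is smooth on $[0,1]$ and positive inside, with simple zeros at $0$ and $1$.

The derivative $\partial_t^kY^0(0)$ is a polynomial in $a_1$ whose coefficients are smooth in $u$. Its average $\beta(u)$ over longitude is therefore smooth on $[0,1]$, and $\int_0^1\beta=\mu^{(k)}(0)$. It follows that

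$$
c(\tau)=\frac1{k!\,P(\tau)}\int_0^\tau\{\mu^{(k)}(0)-\beta(u)\}\,du
$$

is smooth on $[0,1]$. Apply (A.5) with $j=k-1$ and $g=c(u)D$, and write the result as

$$
Y^1=Y^0+t^{k-1}cD+t^k\rho+O(t^{k+1}).
$$

For smooth $\phi$, we have $\mathbb E\phi(Y^1(t))=\mathbb E\phi(Y^0(t))$. Since $2k-2>k$, comparing coefficients of $t^k$ gives

$$
0=\mathbb E[\phi'(q)\rho+\phi''(q)\dot Y^0(0)\,cD]=\int_0^1\{\phi'(q)\bar\rho+\phi''(q)\,q'cP\}\,du .
$$

Thus $\bar\rho=(cP)'$, and the average of $\partial_t^kY^1(0)$ over longitude is $\beta+k!(cP)'=\mu^{(k)}(0)$.

Now apply (A.5) to $Y^1$ with $j=k$ and $g=\{\mu^{(k)}(0)-\partial_t^kY^1(0)\}/k!$. The $k$-th derivative of the resulting model is $\mu^{(k)}(0)$ for every $a$. Neither step changes the first derivative. ∎

**Proof of Theorem 4.1.** Assumption 2 holds at every $t$, with $B=\gamma(1-\gamma)L/t^2$ and $f=p(z_\tau)/q$. So (4.1) is equality in the upper bound.

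We mix polygons inscribed in the curve $e^{z^*}t^\gamma$. The mixing weights are found as in Eddington's inversion in stellar dynamics (Binney and Tremaine, 2008). Let

$$
\zeta(s)=\log\{(1-\gamma)e^{-\gamma s}+\gamma e^{(1-\gamma)s}\}.
$$

This function is strictly convex, has minimum $\zeta(0)=0$, and satisfies $|\zeta'|<1$. For any $b$ and $s_0$, the function $t^\gamma\exp\{b+\zeta(\log t-s_0)\}$ is affine and increasing in $t$.

Let $\lambda(r)$ be the length of the interval $\{\zeta\le r\}$, and let $k=\lambda'$. Then $k(r)$ is the sum of $1/|\zeta'|$ over the two endpoints, so it is positive, decreasing, and integrable near $0$. Let $\zeta_r$ be the periodic extension of $\zeta$ from this interval. It is continuous, and its slope jumps downward at the junctions, where its value is $r$. With a uniform phase $s_0$, the variable $\zeta_r(s-s_0)$ has density $k/\lambda(r)$ on $(0,r)$ for every $s$.

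For $x>0$,

$$
x\int_0^\infty e^{-xr}k(r)\,dr=k(\infty)+\int_0^\infty(1-e^{-xr})\,(-dk)(r).
$$

This is a nonzero Bernstein function. The reciprocal of such a function is completely monotone, and is therefore the Laplace transform of a measure $W\ge0$ on $[0,\infty)$ (Schilling, Song and Vondraček, 2012, Chapters 1 and 3). Hence $W*k=1$ almost everywhere on $(0,\infty)$.

Let $dp\ge0$ be the Stieltjes measure of $p$ on $(-\infty,z^*)$, and let $\Lambda$ be the restriction of $W*dp$ to that interval. Since $p(-\infty)=0$, Tonelli's theorem gives

$$
\int_{b<z}k(z-b)\,\Lambda(db)=p(z)\quad\text{for almost every }z<z^*. \tag{A.6}
$$

Integrating over $z$ shows that $\lambda(z^*-b)\Lambda(db)$ has total mass $\mathbb P(\varepsilon<z^*)$.

Draw $b$ from this sub-probability measure, draw a uniform phase, and set $Z(s)=b+\zeta_{z^*-b}(s-s_0)$. With the remaining probability, let $Z$ be a constant drawn from the law of $\varepsilon$ given $\varepsilon\ge z^*$. By (A.6), $Z(s)$ has density $p$ for every $s$. Thus $Y(t)=t^\gamma e^{Z(\log t)}$ has the required marginals, and its paths are increasing and concave.

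Fix $t_0$ and $\eta>0$. As $|Z'|\le1$, every path with $Z(\log t_0)\le z^*-\eta$ is affine on $|\log(t/t_0)|<\eta$. Apply the proof of Theorem 2.1 at $t_0$. For each $y<e^{z^*}t_0^\gamma$ we have $G_h(y)=0$ for small $h$, and so $G=0$ at the corresponding ranks. ∎

**Proof of Theorem 4.2.** *Upper bound.* Write $Y(t)=a+bt+R(t)$, where $a+bt$ is the chord over $[-1,1]$. The remainder $R$ is concave and vanishes at $\pm1$. Hence

$$
|\dot R(0+)|\le R(0),\qquad 0\le R\le2R(0),\qquad\mathbb ER(0)\le\epsilon .
$$

Let a second process have the same marginals and chord $\tilde a+\tilde bt$. Both chords take values in $[-1,1]$, so

$$
\sup_{|t|\le1}\big|\mathbb E(a+bt)^k-\mathbb E(\tilde a+\tilde bt)^k\big|\le4k\epsilon .
$$

The coefficients of a polynomial of degree $k$ are at most $C^k$ times its sup norm on $[-1,1]$, as expansion in Chebyshev polynomials shows. Therefore $|\mathbb Ea^ib^j-\mathbb E\tilde a^i\tilde b^j|\le C^{i+j}\epsilon$.

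By Jackson's theorem, a 1-Lipschitz function on $[-1,1]^2$ is within $C/N$ of a polynomial of degree at most $N$ in each variable. If the function vanishes at the origin, this polynomial is bounded by $C$, so its coefficients are at most $C^N$. Kantorovich duality then bounds the distance between the laws of $(a,b)$ and $(\tilde a,\tilde b)$ by $C/N+C^N\epsilon$. Take $N$ to be a small multiple of $\log(1/\epsilon)$. The remainders add at most $4\epsilon$, which proves both upper bounds.

*Lower bound.* We build two linear models with nearly equal marginals, and then make the marginals exactly equal. The first step uses moment matching at Chebyshev nodes, as in Kong and Valiant (2017).

Let $c_0=1/100$ and let $N$ be large. For $i=0,1$, let $b_i=c_0\cos\Theta_i$, with $\Theta_i$ uniform on $\{(2j+i)\pi/N:0\le j<N\}$. The moments of $b_0$ and $b_1$ agree up to order $N-1$. The function $(1-x^2)\cos(N\arccos x)$ is $(N+2)$-Lipschitz, and its expectation at $\cos\Theta_i$ is $(-1)^i/2$. Hence

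$$
W_1(b_0,b_1)\ge c_0/(N+2). \tag{A.7}
$$

Put $m=N+3$. Independently of $b_i$, let $a$ be a sum of $m$ independent uniforms on $[-1/(4m),1/(4m)]$. Its distribution function $H$ is $C^{m-1}$. Differentiating one convolution factor at a time gives $\|H^{(j)}\|_\infty\le(4m)^j$ for $j<m$.

With probability $1/2$, let $Z_i(t)=a+b_it$. Otherwise let $Z_i$ be a constant, uniform on $[-1/2,1/2]$. For $|t|\le1$ and $|y|\le1/2$, the distribution function of $Z_i(t)$ is

$$
F_i(t,y)=\tfrac12\mathbb EH(y-tb_i)+\tfrac12(y+\tfrac12).
$$

Thus $\partial_yF_i\ge1/2$, and the derivatives of $F_i$ up to order three are $O(N^3)$.

For $j+l\le2$, expand $(-b_i)^jH^{(j+l)}(y-tb_i)$ in powers of $b_i$ through degree $N-1$. The polynomial parts have equal expectations for $i=0,1$. For large $N$, it follows that

$$
|\partial_t^j\partial_y^l(F_1-F_0)|\le\frac{c_0^N(4m)^{N+2}}{(N-2)!}\le CN^4(4ec_0)^N\le2^{-N}.
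$$

Let $Q(t,\cdot)$ be the inverse of $F_0(t,\cdot)$. By implicit differentiation, its derivatives up to order three are at most $N^C$. The function

$$
Q(t,F_1(t,y))-y=Q(t,F_1(t,y))-Q(t,F_0(t,y))
$$

therefore has $C^2$ norm at most $N^C2^{-N}$. So the process $\tilde Z(t)=Q(t,F_1(t,Z_1(t)))$ has exactly the marginals of $Z_0$, and $\|\tilde Z-Z_1\|_{C^2}\le N^C2^{-N}$ on every path.

Take $N=\lceil2\log_2(1/\epsilon)\rceil$, so that this bound is at most $\epsilon$ for small $\epsilon$. Then $Z_0(t)-\epsilon t^2$ and $\tilde Z(t)-\epsilon t^2$ are concave, have the same marginals, and have laws in $\mathcal M_\epsilon$. By (A.7), the laws of their derivatives at $0$ are at distance at least $c_0/\{2(N+2)\}-\epsilon$. The same holds for their chord slopes, and the chord slope is 1-Lipschitz in the sup norm. This proves both lower bounds. ∎

**Proof of Theorem 5.1.** Multiply the expansion in Assumption 5 by $w_j(t)$, integrate, and sum over $j$. This gives $\hat\vartheta-\vartheta=(\mathbb P_n-\mathbb P)\iota_h+o_p(n^{-1/2})$, where $\iota_h\to\iota$ pointwise and $|\iota_h|\le C(1+|Y|)$. Thus $\iota_h\to\iota$ in $L^2$, so $\sqrt n(\mathbb P_n-\mathbb P)(\iota_h-\iota)=o_p(1)$. The central limit theorem gives the first claim.

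On a concave path, $d\{\varphi'(Y)\dot Y\}=\psi(Y)\dot Y^2dt+\varphi'(Y)\,d\dot Y$. The last measure is nonnegative, because $\varphi'\le0$ and $d\dot Y\le0$. Integration by parts gives

$$
\int\ddot w\,\varphi(Y)\,dt\ge\int w\,\psi(Y)\dot Y^2dt,\qquad\int\dot w\,\varphi'(Y)\,dt=-\int w\,\psi(Y)\dot Y\,dt .
$$

Add $2c$ times the second relation to the first, add $c^2\int w\,\psi(Y)\,dt$ to both sides, and take expectations. ∎

## B Proofs of the Lemmas

**Proof of Lemma A.1.** Let $R_s$ be rotation by the angle $s$ about the vertical axis, and put

$$
H=\frac1{2\pi}\int_0^{2\pi}s\;w\circ R_s\,ds .
$$

This function is smooth on $\mathbb S$, and integration by parts gives $\partial_\theta H=w-\bar w=w$. The form $du\wedge d\theta$ is a constant multiple of the area form. Hence the Hamiltonian vector field $\dot u=\partial_\theta H$, $\dot\theta=-\partial_uH$ is smooth on the whole sphere. Its flow exists for all times and preserves area. If $w$ vanishes on an open polar cap, so do $H$ and the vector field. ∎

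**Proof of Lemma A.2.** Let $\eta=\eta_m\downarrow0$ with $\eta<\tau_0$, and put $\delta=\frac\eta4\min_{[\tau_0,1]}B$. Extend $G$ by zero to $(-\infty,0]$. For a smooth probability density $\rho$ with compact support in $(0,1)$, define

$$
G_\eta(\tau)=(1-\eta)\int G(\tau-\eta s)\rho(s)\,ds+2\delta\tau .
$$

This function is smooth on $[0,1]$, with $G_\eta'>0$ and $0\le G_\eta\le(1-\eta)B+2\delta$. In particular, $B-G_\eta\ge2\delta$ on $[\tau_0,1]$.

Choose a smooth $\kappa$ with $0\le\kappa'\le1$ that vanishes on $(-\infty,\delta]$, equals $e^{-1/(x-\delta)}$ just to the right of $\delta$, and has $\kappa'=1$ on $[2\delta,\infty)$. Then $\sqrt\kappa$ is smooth, and $x_+-2\delta\le\kappa(x)\le x_+$.

In case (a), let $\chi$ be the square of a smooth nonincreasing function that equals $1$ on $[0,1-\eta]$ and $0$ near $1$. In case (b), let $\chi=1-\tau^N$, where $N\ge1/\eta$ and $N\kappa(2\delta)>\max_{[\tau_0,1]}|B'|$. Put

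$$
P_m=\chi\cdot\kappa(B-G_\eta).
$$

Since $B(0)=0$, this function vanishes near $0$. The claims on bounds, smoothness and convergence follow from the construction. It remains to check the derivative

$$
B'-P_m'=(1-\chi\kappa')B'+\chi\kappa'G_\eta'-\chi'\kappa,
$$

where $\kappa$ and $\kappa'$ are evaluated at $B-G_\eta$.

The last term is nonnegative. The expression is therefore positive wherever $B'>0$, which covers $(0,\tau_0]$, and also $[1-\tau_0,1)$ in case (a). At the remaining points, $\kappa'=1$. In case (a), $\chi=1$ there, and the expression equals $G_\eta'>0$. In case (b), it equals $\chi G_\eta'+\tau^{N-1}(\tau B'+N\kappa)$, which is positive on $[\tau_0,1]$ by the choice of $N$. ∎

**Proof of Lemma A.3.** View $u\mapsto\xi(u,\cdot)$ as a map into the unit sphere of the mean-zero functions in $L^2(d\theta/2\pi)$. Approximate it in $L^2(du)$ by a step function whose values are mean-zero trigonometric polynomials of unit norm. Change its value to $\sqrt2\cos\theta$ on short intervals at both ends.

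The finitely many values lie on the unit sphere of a finite-dimensional space of mean-zero trigonometric polynomials. We may take its dimension to be at least two, so that this sphere is connected. Replace each jump by a smooth path on the sphere, traversed over a short interval of $u$. The $L^2$ cost of these changes tends to zero with the total length of the intervals. ∎
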